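\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Wellposedness of selection dynamics]{Wellposedness of selection dynamics from one summed estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof that the Liu--Markowich model of deep and wide residual networks is well posed. We sum the distances between two Picard sequences and bound the sum by a single induction. Global existence, uniqueness and the optimal stability estimate are read off from this bound, with no weighted norm, fixed point theorem, Gronwall lemma or continuation argument. The same bound gives the joint limit of infinite depth and width. We also prove this limit for activations that are only continuous.
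\end{abstract}
\maketitle

\section{Introduction}
A residual network \cite{He16} changes its input by a small amount in each of many layers. It is therefore natural to regard depth as time and the network as a dynamical system \cite{E17,HR17}. Liu and Markowich \cite{LM20} let the neurons form a continuum as well. They arrived at an integro-differential equation, for which they studied large time behavior and optimal control.

Their analysis rests on the wellposedness of the forward problem, \cite[Theorem 3.1]{LM20}, which we take as the main theorem of that paper. Our purpose is to prove it from one elementary inequality, under the original hypotheses. We then derive the two theorems that connect the equation to finite networks, \cite[Theorems 2.1 and 2.2]{LM20}.

These statements need some correction. The stability factor $e^{\lambda t}$ printed in the main theorem is false for some admissible weights. We obtain the best possible factor, which implies the printed one whenever the size of the weights allows it (Remark \ref{sharp}). The limit theorems need a continuous activation and a uniquely solvable limit problem (Remark \ref{needed}).

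\subsection{Discrete networks and their limit equation}
A residual network of width $N$ and depth $L$ is the recursion
\begin{equation}\label{net}
z_{l+1}=z_l+\tau\sigma(a_l-B_lz_l),\qquad l=0,\dots,L-1.
\end{equation}
Here $z_l,a_l\in\mathbb R^N$, $B_l\in\mathbb R^{N\times N}$, and the activation $\sigma:\mathbb R\to\mathbb R$ acts on each component. We write $t_l=l\tau$ and $T=L\tau$. In the continuum model the neurons are labeled by $y\in Y$, and
\begin{equation}\label{pde}
\partial_tf(y,t)=\sigma\Big(a(y,t)-\int_Yb(y,w,t)f(w,t)\,dw\Big),\qquad f(\cdot,0)=f_I .
\end{equation}

\subsection{Organization}
In Sect.~2 we write \eqref{net} and \eqref{pde} as one integral equation. Sect.~3 contains the summed estimate and the proof of the main theorem. Sect.~4, which that proof does not use, treats the limits in depth and width.

\subsection{Related work}
The existence proof in \cite{LM20} bounds the Picard iterates, shows contraction for short times, and continues the local solution. The stability inequality is stated there without proof. Markowich and Portaro \cite[Theorem 1]{MP24} gave a simplified presentation, based on an invariant ball, Banach's theorem on a short interval, Gronwall's lemma and continuation. The correct stability factor appears in their estimate (3.3).

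The theorem is also a case of the Picard--Lindel\"of theorem in a Banach space with an integrable Lipschitz constant. The shortest proofs of the latter known to us avoid continuation in one of two ways. One passes to Bielecki's weighted norm \cite{Bi56} and applies Banach's theorem. The other computes the classical factorial bounds for the iterates and applies Weissinger's theorem \cite{We52}. In both, the sharp stability factor is usually obtained by a second argument, through Gronwall's lemma. See \cite[Chapter 2]{Te12}, and \cite{BZ25} for a recent discussion of Picard's argument and the contraction principle.

Our proof is closest to the second route, and its ingredients are classical. Lemma \ref{sum} is the sum of the factorial bounds. The passage from a summable series to a fixed point is the one used by Weissinger. Starting the iteration at an approximate solution, so as to estimate its error, is the idea of Filippov's theorem \cite{Fi67}. The simplification is that the sum can be bounded directly, without estimating its terms, and that it then yields every assertion of the theorem. One three-line induction thus replaces both the existence estimate and the stability estimate. The gain over the textbook proofs is modest, since they are already short.

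For depth limits of trained networks we refer to \cite{TG18,SAP22}. Our treatment of continuous activations is a standard weak compactness argument.

\section{Mathematical formulation}
\subsection{The forward problem}
The following hypotheses are those of \cite[Theorem 3.1]{LM20}.

\medskip
\noindent{\bf Assumption 1.} The set $Y\subset\mathbb R^n$ is a domain, $0<T<\infty$, and
\begin{itemize}
\item $\sigma$ is Lipschitz with constant $\kappa$, and either $\sigma(0)=0$ or $|Y|<\infty$;
\item $a\in L^1((0,T);L^2(Y))$ and $b\in L^1((0,T);L^2(Y\times Y))$.
\end{itemize}
\medskip

We write $\|\cdot\|$ for the norms of $L^2(Y)$ and $L^2(Y\times Y)$, and $B(t)$ for the integral operator with kernel $b(\cdot,\cdot,t)$. By the Cauchy--Schwarz inequality, $\|B(t)v\|\le\|b(t)\|\,\|v\|$. Set
$$
Q=C([0,T];L^2(Y)),\qquad \|f\|_t=\max_{0\le s\le t}\|f(s)\|,
$$
so that $Q$ is a Banach space with norm $\|\cdot\|_T$. Set also
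\begin{equation}\label{E}
k(t)=\kappa\|b(t)\|,\qquad E(t)=\exp\int_0^tk(s)\,ds=1+\int_0^tk(s)E(s)\,ds .
\end{equation}

To include networks, we fix a step $\tau\ge0$ and put $\theta(s)=s$ if $\tau=0$, and $\theta(s)=\tau\lfloor s/\tau\rfloor$ if $\tau>0$. For $f_I\in L^2(Y)$ and $f\in Q$ define
\begin{equation}\label{Phi}
(\Phi f)(t)=f_I+\int_0^t\sigma\big(a(s)-B(s)f(\theta(s))\big)\,ds .
\end{equation}
The constant function $\sigma(0)$ lies in $L^2(Y)$, so $v\mapsto\sigma(v)$ is a $\kappa$-Lipschitz map of $L^2(Y)$ into itself. The integrand is therefore measurable, and its norm is at most the integrable function $\|\sigma(0)\|+\kappa\|a(s)\|+k(s)\|f\|_T$. Hence $\Phi$ maps $Q$ into $Q$. Since $\theta(s)\le s$,
\begin{equation}\label{lip}
\|\Phi f-\Phi g\|_t\le\int_0^tk(s)\|f-g\|_s\,ds\qquad(f,g\in Q).
\end{equation}
In particular $\Phi$ is continuous.

A \emph{solution with step $\tau$} is an $f\in Q$ with $\Phi f=f$. For $\tau=0$ this is the usual integral form of \eqref{pde}.

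\subsection{Networks as solutions}\label{embed}
As in \cite{LM20}, let $Y$ be divided into cells $Y_1,\dots,Y_N$ of finite positive measure. For $y\in Y_p$, $w\in Y_q$ and $t_l\le t<t_{l+1}$ put
$$
a(y,t)=a_l^p,\qquad b(y,w,t)=B_l^{pq}/|Y_q|,\qquad f_I(y)=z_0^p .
$$
Let $f$ equal $z_l^p$ on $Y_p\times\{t_l\}$ and be affine in $t$ on each $[t_l,t_{l+1}]$. Then \eqref{net} says exactly that $f$ is a solution with step $\tau$. In the same way, solutions of the system $\dot z=\sigma(a-Bz)$ in $\mathbb R^N$ correspond to solutions with step $0$ whose data are constant on cells.

\section{Wellposedness of the forward problem}
In this section Assumption 1 holds and $\tau\ge 0$ is fixed. The case $\tau=0$ is the one considered in \cite{LM20}.

\subsection{The summed estimate}
\begin{lem}\label{sum}
For all $f,g\in Q$ and $t\in[0,T]$,
\begin{equation}\label{key}
\sum_{m=0}^\infty\|\Phi^mf-\Phi^mg\|_t\le E(t)\,\|f-g\|_t .
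\end{equation}
\end{lem}
\begin{proof}
Let $S_M(t)$ be the sum of the first $M$ terms, so that $S_0=0$. If $S_M$ obeys the bound on $[0,T]$, then \eqref{lip} and \eqref{E} give
\[
S_{M+1}(t)\le\|f-g\|_t+\int_0^tkS_M\,ds\le\Big(1+\int_0^tkE\,ds\Big)\|f-g\|_t=E(t)\|f-g\|_t.\qedhere
\]
\end{proof}

\subsection{Existence, uniqueness and stability}
\begin{thm}\label{main}
Under Assumption 1 the following hold.

\noindent 1. For each $f_I\in L^2(Y)$ there is exactly one solution $f\in Q$, and
\begin{equation}\label{res}
\|f-g\|_t\le E(t)\,\|\Phi g-g\|_t\qquad\text{for all }g\in Q,\ t\in[0,T].
\end{equation}
2. Any two solutions $f_1,f_2$ satisfy
\begin{equation}\label{stab}
\|f_1(t)-f_2(t)\|\le E(t)\,\|f_1(0)-f_2(0)\|\qquad\text{for all }t\in[0,T].
\end{equation}
\end{thm}
\begin{proof}
Given $g\in Q$, apply \eqref{key} to the pair $\Phi g,g$. It shows that the series
$$
g+\sum_{m=0}^\infty(\Phi^{m+1}g-\Phi^mg)
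$$
converges absolutely in $Q$, and that its sum $f=\lim\Phi^mg$ satisfies \eqref{res}. Since $\Phi$ is continuous, $\Phi f=f$.

For two fixed points of $\Phi$, all terms of the convergent series \eqref{key} are equal, so they vanish. Thus $f$ is unique, and in particular independent of $g$.

Finally take $f_I=f_1(0)$ and $g=f_2$. Then $\Phi g-g$ is the constant $f_1(0)-f_2(0)$, and \eqref{res} gives \eqref{stab}.
\end{proof}

\begin{rem}\label{sharp}
In \cite{LM20}, \eqref{stab} is stated with $e^{\lambda t}$, for some $\lambda>0$, in place of $E(t)$. That form follows from \eqref{stab} whenever
\begin{equation}\label{avg}
\sup_{0<t\le T}\frac1t\int_0^tk(s)\,ds<\infty,
\end{equation}
for example when $\|b(t)\|$ is bounded near $t=0$.

No better bound in terms of $k$ is possible. Given any integrable $k\ge0$, take $Y=(0,1)$, $\sigma(s)=s^+$, $a=0$ and $b=-k(t)$. Then $f_1=E(t)$ and $f_2=0$ solve \eqref{pde}, with equality in \eqref{stab}. So the printed form fails for these data whenever \eqref{avg} fails. For instance, $k=1/(2\sqrt t)$ gives $E(t)=e^{\sqrt t}$, which exceeds $e^{\lambda t}$ for $0<t<\lambda^{-2}$.
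\end{rem}

\begin{rem}
Part 2 is phrased in \cite{LM20} for solutions in $C((0,T);L^2(Y))$. This is no more general. Apply part 1 forward and backward from the time $T/2$, replacing $\sigma$ by $-\sigma$ in the backward direction. This gives a solution in $Q$, which by uniqueness agrees with the given one on each compact subinterval of $(0,T)$.
\end{rem}

\section{The thermodynamic limit}
We now let the data and the step vary. Let $f_j$ be a solution with data $(a_j,b_j,f_{I,j})$ and step $\tau_j\ge0$, where $\tau_j\to0$. The objects $\theta_j,B_j,\Phi_j,E_j$ are defined accordingly. By Sect.~\ref{embed}, the $f_j$ may be networks whose depths and widths grow at unrelated rates.

\subsection{Lipschitz activations}
Here the limit is one more application of \eqref{res}.

\begin{thm}\label{joint}
Let all the data satisfy Assumption 1, and suppose that
$$
\varepsilon_j:=\|f_{I,j}-f_I\|+\int_0^T\big(\|a_j-a\|+\|b_j-b\|\big)\,ds\to0 .
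$$
Let $f$ solve \eqref{pde}, and let $\omega$ be its modulus of continuity in $t$, with values measured in $L^2(Y)$. Then, with $C$ independent of $j$,
$$
\|f_j-f\|_T\le C\big(\varepsilon_j+\omega(\tau_j)\big)\to0 .
$$
\end{thm}
\begin{proof}
Apply \eqref{res} to $\Phi_j$ with $g=f$, and subtract the integral form of \eqref{pde} from $\Phi_jf$. This gives
$$
\|f_j-f\|_T\le E_j(T)\Big[\|f_{I,j}-f_I\|+\kappa\int_0^T\big(\|a_j-a\|+\|b_j-b\|\,\|f\|_T+\|b_j\|\,\omega(\tau_j)\big)ds\Big].
$$
The integrals $\int_0^T\|b_j\|\,ds$ are bounded, and hence so are the numbers $E_j(T)$.
\end{proof}

\subsection{Continuous activations}
The limit theorems of \cite{LM20} impose only a growth condition on $\sigma$, but they assume bounded data. The next result covers that setting.

\begin{thm}\label{cont}
Let $|Y|<\infty$, and let $\sigma$ be continuous with $|\sigma(s)|\le C_1+C_2|s|$. Suppose that $a_j,b_j,f_{I,j}$ are uniformly bounded and converge a.e.\ to $a,b,f_I$. Then a subsequence of $(f_j)$ converges in $Q$ to a solution of \eqref{pde}. The whole sequence converges if \eqref{pde} has only one solution, which is the case when $\sigma$ is locally Lipschitz.
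\end{thm}
\begin{proof}
The velocities
$$
v_j(y,t)=\sigma\Big(a_j(y,t)-\int_Yb_j(y,w,t)f_j(w,\theta_j(t))\,dw\Big)
$$
satisfy $|v_j(y,t)|\le C(1+\|f_j\|_t)$. Hence $\|f_j\|_t\le C+C\int_0^t\|f_j\|_s\,ds$, and Gronwall's lemma bounds $\|f_j\|_T$ and $|v_j|$ uniformly. Along a subsequence, $v_j\rightharpoonup v$ weakly in $L^2(Y\times(0,T))$. Put $f(t)=f_I+\int_0^tv\,ds$.

For each $t$, the function $f_j(\theta_j(t))$ differs from $f_{I,j}+\int_0^tv_j\,ds$ by $O(\tau_j)$, so it tends weakly to $f(t)$ in $L^2(Y)$. For a.e.\ $(y,t)$ we have $b_j(y,\cdot,t)\to b(y,\cdot,t)$ strongly in $L^2(Y)$, by Fubini's theorem and bounded convergence. The integral in $v_j$ thus converges a.e., and $v_j\to\sigma(a-Bf)$ a.e.\ and boundedly. It follows that $v=\sigma(a-Bf)$, so $f$ solves \eqref{pde}, and that
$$
\|f_j-f\|_T\le\|f_{I,j}-f_I\|+\int_0^T\|v_j-v\|\,ds\to0 .
$$
The argument applies to every subsequence, so uniqueness gives convergence of the whole sequence.

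Let $\sigma$ be locally Lipschitz. For two given solutions the arguments $a-Bf$ are bounded. We may therefore make $\sigma$ globally Lipschitz by changing it outside a bounded interval, and Theorem \ref{main} shows that the solutions agree.
\end{proof}

\subsection{Width and depth taken separately}
The width limit \cite[Theorem 2.2]{LM20} is the case $Y=(0,1)^d$, $\tau_j=0$ of Theorem \ref{cont}. We obtain convergence in $Q$, which is stronger than the convergence in distributions stated there.

The depth limit \cite[Theorem 2.1]{LM20} concerns a recursion in continuous time. Let $a^\tau,B^\tau$ be the piecewise linear interpolants of biases and weights given at $t_0,\dots,t_L=T$. Define $z^\tau=z_0$ on $[0,\tau)$ and
$$
z^\tau(t+\tau)=z^\tau(t)+\tau\sigma\big(a^\tau(t)-B^\tau(t)z^\tau(t)\big),\qquad0\le t\le T-\tau .
$$

\begin{cor}\label{depth}
Let $\sigma$ be as in Theorem \ref{cont}. Suppose that $a^\tau,B^\tau$ are uniformly bounded and converge a.e.\ to $a,B$ as $\tau\to0$. If the problem $\dot z=\sigma(a-Bz)$, $z(0)=z_0$ has at most one solution, in particular if $\sigma$ is locally Lipschitz, then it has a solution $z$, and $z^\tau\to z$ uniformly on $[0,T]$.
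\end{cor}
\begin{proof}
Identify $\mathbb R^N$ with the functions on $Y=(0,N)$ that are constant on unit cells. Take any $\tau_j\to0$ and $s_j\in[0,T]$, and put $r_j=s_j-\theta_j(s_j)$. Let $f_j$ be the network with step $\tau_j$, input $z_0$ and coefficients
$$
a_j(t)=a^{\tau_j}(\theta_j(t)+r_j),\qquad B_j(t)=B^{\tau_j}(\theta_j(t)+r_j),\qquad 0\le t<T.
$$
By construction $z^{\tau_j}(s_j)=f_j(\theta_j(s_j))$.

Let $\bar a_j$ be the step function formed by the means of $a$ over the time cells. Both $\bar a_j$ and $a^{\tau_j}$ tend to $a$ in $L^1(0,T)$. On each time cell $a^{\tau_j}-\bar a_j$ is affine. For affine $p$ on an interval, the maximum of $|p|$ is at most $C$ times the mean of $|p|$, where by scaling $C$ does not depend on the interval. Hence
$$
\|a_j-\bar a_j\|_{L^1}\le C\|a^{\tau_j}-\bar a_j\|_{L^1}\to0 .
$$
The same holds for $B_j$, so $a_j\to a$ and $B_j\to B$ a.e.\ along a subsequence. Along it, Theorem \ref{cont} gives $f_j\to z$ uniformly, and so $z^{\tau_j}(s_j)-z(s_j)\to0$. Every sequence $(\tau_j,s_j)$ has such a subsequence, which proves uniform convergence.
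\end{proof}

\begin{rem}\label{needed}
Continuity and uniqueness are not listed among the hypotheses in \cite{LM20}, and neither can simply be omitted. The following examples are scalar, with $B=-1$.

If $\sigma=1$ on $(-\infty,0)$ and $\sigma=-1$ on $[0,\infty)$, then $\dot z=\sigma(z)$, $z(0)=0$ has no solution. Indeed $|z|$ cannot increase, so $z\equiv0$, whereas $\sigma(0)\ne0$.

Now let $\sigma(s)=\sqrt{s^+}$. In the width limit, take $a=0$ and constant initial data that tend to $0$ with alternating signs. The solutions then accumulate at both $0$ and $t^2/4$.

In the depth limit, take $z_0=0$, $\tau\le1$, and the biases $a_0=1$, $a_1=-1$, $a_l=0$ for $l\ge2$. Then $z^\tau$ vanishes at all the midpoints $t_l+\tau/2$. At the nodes, $z_2=\tau$ and $z_{l+1}=z_l+\tau\sqrt{z_l}$ for $l\ge2$, so that $\sqrt{z_{l+1}}\ge\sqrt{z_l}+\tau/3$. Thus $z^\tau(T-\tau/2)=0$, while $z^\tau(T)\ge(T-2\tau)^2/9$. Not even a subsequence of $z^\tau$ converges uniformly to a continuous function.
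\end{rem}

\end{document}
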